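\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dis}{DIS}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{myalgorithm}[Theorem]{Algorithm}

\title{A Short Proof of Exponential Savings\\ in Active Learning with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puchkin and Zhivotovskiy proved that an active learner who may abstain at a price slightly
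below $1/2$ needs only polylogarithmically many labels under arbitrary noise, provided that the
VC dimension and the disagreement coefficient are bounded. We give a short self-contained proof,
with a slightly better bound. Our learner discards a classifier once it falls a fixed number of
mistakes behind, and stops once two remaining classifiers have disagreed a fixed number of times.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In pool-based \emph{active classification}, the learner sees i.i.d.\ instances
$X_1, X_2, \ldots$ and pays only for the labels it asks for. The goal is to compete with a
classifier $f^*$ that minimizes the risk $R(f) = \Pr(f(X) \neq Y)$ over a given class $\F$.
For thresholds on the line and noise-free labels, binary search reaches accuracy $\eps$ with
$O(\log\frac1\eps)$ labels. \citet{Kaariainen06} showed that such savings disappear in the
agnostic case: heavy noise alone, or misspecification alone, can force
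$\Omega(\frac{1}{\eps^2})$ requests.

Both obstacles can be removed by letting the learner answer $*$, that is, abstain. For
$p \in (0, \frac12]$, the risk of \citet{Chow70} of a $\{0,1,*\}$-valued classifier is
\[
    R^p(f) = \Pr\big(f(X) = 1 - Y\big) + \Big(\frac12 - p\Big)\Pr\big(f(X) = *\big).
\]
The following is the main result of \citet[Theorem 3.1]{PZ21}. Here $\theta(\cdot)$ is the
disagreement coefficient, which we recall in Section \ref{sec:notation}.

\begin{Theorem}[Puchkin and Zhivotovskiy]
\label{thm:pz}
Let $\F$ have VC dimension $d$, and let $\eps, \delta \in (0,1]$ and $p \in (0,\frac12]$. Some
active learning algorithm has the following property for every distribution of $(X,Y)$. With
probability at least $1-\delta$, it requests
\begin{equation}
\label{eq:pz}
    O\left(\frac{\theta(\eps/p)}{p^2}\left(d\log^2\frac{d}{p\eps} + \log^2\frac1\delta\right)\right)
\end{equation}
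labels and outputs a $\{0,1,*\}$-valued classifier $\widehat f_p$ with
$R^p(\widehat f_p) - R(f^*) \le \eps$.
\end{Theorem}

The original proof first establishes a data-dependent oracle inequality for a passive aggregation
procedure, and then applies it in every epoch of a disagreement-based algorithm. The purpose of
this paper is to prove the theorem directly. Our algorithm is suggested by the smallest case.

\begin{Example}
\label{ex:two}
Let $\F = \{f,g\}$. Wherever $f$ and $g$ disagree, exactly one of them is wrong. Let $q$ be the
conditional probability that it is $f$. If $|q - \frac12| \le p$, then abstaining on the
disagreement set is at least as good as following either classifier. So it is enough to know $q$
up to an error of order $p$, and $m \asymp p^{-2}\log\frac1\delta$ labeled disagreements provide
this. One may think of a match of $m$ points. A player who gains a lead of order $pm$ wins.
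Otherwise the match is drawn, and we abstain.
\end{Example}

For a general class, we play all these matches on one stream of data and stop at the first draw.
This stopping rule is what shortens the proof. As long as the algorithm runs, any two remaining
classifiers have disagreed at most $m$ times, however many instances have been seen. The
difference of their mistake counts therefore fluctuates on a scale that does not grow with time,
and one fixed tolerance works for all pairs in all rounds.

\subsection{Our contributions}
\begin{itemize}
    \item In Section \ref{sec:main}, we give an algorithm with two fixed thresholds and state
    its guarantee, Theorem \ref{thm:main}. It implies Theorem \ref{thm:pz} for the whole range of
    parameters. The bound is linear in $\log\frac1\delta$ and has no $d$ inside the logarithms.
    \item In Appendices \ref{sec:lemmaproof}--\ref{sec:aux}, we give the complete proof. Apart
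    from elementary inequalities, the only result used without proof is Sauer's lemma.
\end{itemize}

\subsection{Related work}

Requesting labels only where the remaining classifiers disagree is the idea of \citet*{CAL94}. It
was brought to the agnostic case by \citet*{BBL09} and \citet*{DHM07}. Our count of label
requests is the usual one, based on the coefficient of \citet{Hanneke07}; see the survey
\citep{Hanneke14}. Dropping the candidates whose cumulative score falls behind the leader is an
old device in sequential selection \citep{Paulson64, MM93}. Pairs of nearly optimal classifiers
that disagree often are also exploited, without abstention, by \citet*{HLZ24} and
\citet{Hanneke25}.

Fast rates for Chow's risk under arbitrary noise were found by \citet{BZ21} in passive learning
and by \citet{NZ20} in online learning. \citet{ZN22} give an oracle-efficient active learner with
abstention. They assume that a known class contains or approximates the regression function, so
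their results do not cover Theorem \ref{thm:pz}. The only earlier proof of that theorem we know
of is the original one.

\paragraph{Relations to \citep{PZ21}.}
We keep the central insight of that paper: either two good classifiers are far apart, and
abstaining where they differ beats $f^*$, or all good classifiers are close, and few labels are
needed. Identity \eqref{eq:midpoint} below also appears there. The use of mid-points goes back to
\citet{Mendelson19} and \citet{BZ21}, and the role of negative excess risk to
\citet{Audibert07}. Our argument removes three parts of the original proof.
\begin{enumerate}
    \item \emph{The aggregation step.} Their output minimizes the empirical Chow's risk over a
    random set of mid-points. Its analysis (Theorem 3.4 and Lemma A.1 there) needs a separate
    uniform bound for Chow's loss on $(\F+\F)/2$ (Lemma E.3 there). We output the mid-point of
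    the pair that caused the stop, and never estimate Chow's risk.
    \item \emph{Variance-dependent thresholds.} Their elimination threshold depends on the epoch
    and on the empirical distance to an empirical risk minimizer. Ours is a single number.
    \item \emph{Epochs.} They use fresh samples of doubling size, a schedule of confidence
    levels, and conditioning on the current random class. We use one uniform bound for the fixed
    class $\F$ and one tail bound for a sum of independent indicators.
\end{enumerate}
Thus we prove Theorem \ref{thm:pz} with a different algorithm, and do not reanalyze theirs. Like
theirs, it needs no knowledge of the distribution or of $\theta(\cdot)$, and it is not
computationally efficient in general.

\paragraph{Relations to relative deviation bounds.}
Lemma \ref{lem:vc} is a form of the relative deviation inequality of \citet{VC74}, and we claim
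no novelty for it. We include a proof to show that no work is hidden there. It uses the known
technique of symmetrizing with a negative offset term; see, for example,
\citep{Catoni04, LR14, LRS15, ZH18}.

\section{Notation and Setup}
\label{sec:notation}

We write $\ln$ for the natural logarithm and, as in \citep{PZ21}, $\log x = \max\{\ln x, 1\}$.
The pairs $(X_1,Y_1), (X_2,Y_2), \ldots$ are independent with a common law $P$ on
$\X \times \{0,1\}$, whose marginal on $\X$ is $P_X$. The learner reads the instances in order,
and $Y_t$ stays hidden unless it is requested. The class $\F$ consists of $\{0,1\}$-valued
functions and has VC dimension $d \ge 1$ (if $d = 0$, there is only one classifier). As usual, we
assume that the suprema and events below are measurable. Sauer's lemma \citep{Sauer72} says that
the number of labelings of $n \ge d$ points by $\F$ is at most
\begin{equation}
\label{eq:sauer}
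    \sum_{i=0}^d \binom ni \le \Big(\frac{en}{d}\Big)^d.
\end{equation}

Put $\rho(f,g) = \Pr(f(X) \neq g(X))$ and $\B(g,r) = \{f \in \F : \rho(f,g) \le r\}$. For
$V \subseteq \F$, let $\dis(V)$ be the set of points at which some two members of $V$ differ. The
disagreement coefficient is
\[
    \theta(\eps) = \max\left\{1,\ \sup_{g \in \F,\ r \ge \eps}\frac{P_X(\dis(\B(g,r)))}{r}\right\}.
\]
We count mistakes and disagreements without normalization:
\[
    M_t(f) = \sum_{i=1}^t \Ind[f(X_i) \neq Y_i],
    \qquad
    N_t(f,g) = \sum_{i=1}^t \Ind[f(X_i) \neq g(X_i)].
\]
Finally, the \emph{mid-point} $f \diamond g$ predicts the common value of $f$ and $g$ where they
agree, and abstains elsewhere. At a point of disagreement, the losses of $f$ and $g$ average to
$\frac12$, while $f \diamond g$ pays $\frac12 - p$. Hence
\begin{equation}
\label{eq:midpoint}
    R^p(f \diamond g) = \frac{R(f) + R(g)}{2} - p\,\rho(f,g).
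\end{equation}

\section{Active learning with abstention}
\label{sec:main}

Given $\eps, \delta \in (0,1]$ and $p \in (0,\frac12]$, define the length $m$ of a match, the
tolerated lead $k$, and the horizon $T$ by
\begin{equation}
\label{eq:parameters}
    m = \left\lceil \frac{576}{p^2}\left(3d\ln\frac{7000}{p\eps} + \ln\frac2\delta\right)\right\rceil,
    \qquad k = \frac{pm}{3},
    \qquad T = \left\lceil \frac{pm}{\eps} \right\rceil.
\end{equation}
Since $pm \ge d \ge 1$, we have $d \le T \le 2pm/\eps$. We have not tried to optimize the
constants.

\begin{Theorem}
\label{thm:main}
For every distribution $P$, with probability at least $1-\delta$, Algorithm \ref{alg:main}
requests at most
\begin{equation}
\label{eq:labels}
    8m\,\theta(\eps/p)\log\frac{2p}{\eps}
    = O\left(\frac{\theta(\eps/p)}{p^2}\left(d\log\frac{1}{p\eps} + \log\frac1\delta\right)\log\frac{2p}{\eps}\right)
\end{equation}
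labels, and its output satisfies $R^p(\widehat f_p) - R(f^*) \le \eps$.
\end{Theorem}

To deduce Theorem \ref{thm:pz}, put $a = \log\frac{d}{p\eps}$ and $b = \log\frac1\delta$. Both
$\log\frac{1}{p\eps}$ and $\log\frac{2p}{\eps}$ are at most $a$, and
$(da+b)a \le 2da^2 + b^2$, which gives \eqref{eq:pz}. If the learner is given a hard budget at
least as large as \eqref{eq:labels}, it can halt rather than exceed it, and the guarantee is
unchanged. Theorem \ref{thm:main} is proved in Appendix \ref{sec:mainproof}.

\begin{tcolorbox}
\begin{myalgorithm}
\label{alg:main}
\hfill
\begin{itemize}
    \item Set $V_0 = \F$ and take $m, k, T$ from \eqref{eq:parameters}.
    \item \textbf{for} $t = 1, \ldots, T$ \textbf{do}
    \begin{enumerate}
        \item Request $Y_t$ if $X_t \in \dis(V_{t-1})$.
        \item Set $V_t = \{f \in V_{t-1} : M_t(f) - M_t(g) \le k \text{ for all } g \in V_{t-1}\}$.
        \item If $N_t(f,g) \ge m$ for some $f,g \in V_t$, \textbf{return} $\widehat f_p = f \diamond g$.
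    \end{enumerate}
    \item \textbf{return} any $\widehat f_p \in V_T$.
\end{itemize}
\end{myalgorithm}
\end{tcolorbox}

The update in line 2 uses only requested labels. Indeed, if $i \le t$ and $Y_i$ was not requested,
then all members of $V_{t-1} \subseteq V_{i-1}$ agree at $X_i$, so this point contributes nothing
to $M_t(f) - M_t(g)$. Also, $V_t$ is never empty, since it contains the minimizers of the
integer-valued function $M_t$ on $V_{t-1}$.

\subsection{Strategy of the proof and the deviation bound}
\label{sec:strategy}

If round $t$ is reached, then $N_{t-1}(f,g) \le m-1$ for all $f,g \in V_{t-1}$, since otherwise
the algorithm would have stopped. One more instance adds at most one disagreement. Therefore, in
every round $t$ that is reached,
\begin{equation}
\label{eq:invariant}
    N_t(f,g) \le m \quad \text{for all } f,g \in V_{t-1}.
\end{equation}
For such pairs, both counts used by the algorithm are within $k$ of their expectations. The next
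lemma states this for the full sample, hidden labels included, with no reference to the algorithm.

\begin{Lemma}
\label{lem:counts}
With probability at least $1 - \delta/2$, for all $1 \le t \le T$ and all $f,g \in \F$ with
$N_t(f,g) \le m$,
\begin{align}
    \big|M_t(f) - M_t(g) - t\,(R(f) - R(g))\big| &\le k, \label{eq:mistakes}\\
    \big|N_t(f,g) - t\,\rho(f,g)\big| &\le k. \label{eq:disagreements}
\end{align}
\end{Lemma}

The proof is in Appendix \ref{sec:lemmaproof}. Together with \eqref{eq:invariant}, the lemma shows
that $f^*$ is never discarded, and that each member of $V_t$ has excess risk at most $2k/t$ and
lies within distance $2m/t$ of $f^*$. At a draw, abstention gains about $pm/t = 3k/t$ by
\eqref{eq:midpoint}, which outweighs this excess risk. The distance bound controls the number of
requests, and the sum of $1/t$ gives the last logarithm in \eqref{eq:labels}.

\begin{Remark}
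Algorithm \ref{alg:main} reads at most
$T = O\big(\frac{1}{p\eps}(d\log\frac{1}{p\eps} + \log\frac1\delta)\big)$ instances. So the same
proof recovers the passive sample complexity of \citet[Theorem 2.1]{BZ21}.
\end{Remark}

\begin{Remark}
\citet{PZ21} apply their theorem to bounded noise (Proposition 3.6 there) and to classes of
finite diameter (Theorem 4.1 there). Besides the risk and label bounds, these applications use
only that the output abstains on the disagreement set of two members of $\F$ and nowhere else.
Algorithm \ref{alg:main} has this property, so it can be used in both.
\end{Remark}

\appendix

\section{Proof of Lemma \ref{lem:counts}}
\label{sec:lemmaproof}

For $f,g \in \F$, let $A_{f,g} = \{(x,y) : f(x) \neq y,\ g(x) = y\}$. At every point $(x,y)$,
\[
    \Ind_{A_{f,g}} - \Ind_{A_{g,f}} = \Ind[f(x) \neq y] - \Ind[g(x) \neq y],
    \qquad
    \Ind_{A_{f,g}} + \Ind_{A_{g,f}} = \Ind[f(x) \neq g(x)].
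\]
If $N_t(f,g) \le m$, then each of $A_{f,g}$ and $A_{g,f}$ contains at most $m$ of the first $t$
observations. If these two counts are within $k/2$ of their expectations, then subtracting and
adding them gives \eqref{eq:mistakes} and \eqref{eq:disagreements}. So it suffices to apply Lemma
\ref{lem:vc} to the class of all sets $A_{f,g}$, with $s = k/2$, for each $t \le T$.

Put $\Phi = (2eT/d)^d$ and $u = s^2/(8m) = p^2m/288$. By \eqref{eq:sauer} with $n = 2T$, the sets
$A_{f,g}$ cut out at most $\Phi^2$ subsets of any $2t \le 2T$ points. The term $i=1$ of the same
inequality shows that $2T \le \Phi$. By the union bound over $t$, the probability of failure is at
most $2T\Phi^2e^{-u} \le \Phi^3e^{-u}$. Using $T \le 2pm/\eps = 576u/(p\eps)$, then
$\ln(ex) \le x$, and then the definition of $m$, we get
\[
    3\ln\Phi
    \le 3d\ln\left(\frac{eu}{6d}\cdot\frac{7000}{p\eps}\right)
    \le \frac u2 + 3d\ln\frac{7000}{p\eps}
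    \le u - \ln\frac2\delta.
\]
Hence $\Phi^3e^{-u} \le \delta/2$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

Let $E$ be the event of Lemma \ref{lem:counts}. By \eqref{eq:invariant}, on $E$ the inequalities
\eqref{eq:mistakes} and \eqref{eq:disagreements} hold for all $f,g \in V_{t-1}$ in every round $t$
that is reached. Steps 1 and 2 take place on $E$.

\medskip\noindent
\textbf{Step 1: $f^*$ is never discarded.}\quad
We have $f^* \in V_0$. If round $t$ is reached and $f^* \in V_{t-1}$, then \eqref{eq:mistakes}
gives, for every $g \in V_{t-1}$,
\[
    M_t(f^*) - M_t(g) \le t\,(R(f^*) - R(g)) + k \le k.
\]
Thus $f^* \in V_t$.

\medskip\noindent
\textbf{Step 2: the risk.}\quad
By \eqref{eq:mistakes}, Step 1 and the definition of $V_t$, every $f \in V_t$ satisfies
\begin{equation}
\label{eq:survivor}
    t\,(R(f) - R(f^*)) \le M_t(f) - M_t(f^*) + k \le 2k.
\end{equation}
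If the algorithm completes the loop, its output lies in $V_T$ and never abstains, so
$R^p(\widehat f_p) - R(f^*) \le 2k/T \le 2\eps/3$. If it returns $f \diamond g$ in round $t$, then
$t\rho(f,g) \ge m-k$ by \eqref{eq:disagreements}. Now \eqref{eq:midpoint}, \eqref{eq:survivor} and
$pm = 3k$ give
\[
    t\,\big(R^p(f \diamond g) - R(f^*)\big) \le 2k - p(m-k) = (p-1)k < 0.
\]

\medskip\noindent
\textbf{Step 3: the number of labels.}\quad
On $E$, Step 1 together with \eqref{eq:invariant} and \eqref{eq:disagreements} gives
$t\rho(f,f^*) \le m + k \le 2m$ for every $f \in V_{t-1}$. So on $E$ the number of requests is at
most
\[
    Q = \sum_{t=1}^T \Ind[X_t \in D_t],
    \qquad\text{where } D_t = \dis\big(\B(f^*, 2m/t)\big).
\]
We bound $Q$ without conditioning on $E$. For $t \le T$ we have $2m/t \ge \eps/p$, and hence
$P_X(D_t) \le 2m\,\theta(\eps/p)/t$. Bounding the first $m$ terms by one and using
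$T/m \le 2p/\eps$, we obtain
\[
    \E Q \le m + 2m\,\theta(\eps/p)\sum_{m < t \le T}\frac1t
    \le 3m\,\theta(\eps/p)\log\frac{2p}{\eps}.
\]
The sets $D_t$ are not random, so the terms of $Q$ are independent and
$\E\, 2^Q = \prod_t (1 + P_X(D_t)) \le e^{\E Q}$. By Markov's inequality and
$\ln\frac2\delta \le m$, with probability at least $1 - \delta/2$,
\[
    Q \le \frac{\E Q + \ln(2/\delta)}{\ln 2} \le 8m\,\theta(\eps/p)\log\frac{2p}{\eps}.
\]
This event and $E$ hold together with probability at least $1-\delta$. \qed

\begin{Remark}
Like \citet{PZ21}, we assumed that the risk has a minimizer in $\F$. If it does not, take for $f^*$
any classifier with $R(f^*) \le \inf_{\F} R + \gamma$, where $0 < \gamma \le \eps/3$ is so small
that $k + T\gamma < \lfloor k \rfloor + 1$. In Step 1, the integer $M_t(f^*) - M_t(g)$ is at most
$k + T\gamma$, and hence still at most $k$. Steps 2 and 3 are unchanged, and
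$R^p(\widehat f_p) - \inf_{\F} R \le 2\eps/3 + \gamma \le \eps$.
\end{Remark}

\section{An auxiliary result}
\label{sec:aux}

\begin{Lemma}
\label{lem:vc}
Let $Z_1, \ldots, Z_t$ be i.i.d.\ with law $P$, and let $\A$ be a class of sets that cuts out at
most $S$ subsets of any $2t$ points. Put $C(A) = \sum_{i=1}^t \Ind[Z_i \in A]$. Then, for
$0 < s \le m$,
\[
    \Pr\big(\exists A \in \A:\ C(A) \le m \text{ and } |C(A) - tP(A)| > s\big)
    \le 2S\exp\Big(-\frac{s^2}{8m}\Big).
\]
\end{Lemma}

\begin{proof}
Put $\lambda = s/(2m) \le \frac12$ and $G(a,b) = \lambda|a-b| - \lambda^2(a+b)/2$. Suppose that
$C(A) \le m$ and $\Delta = |C(A) - tP(A)| > s = 2\lambda m$. Then $C(A) + tP(A) \le 2m + \Delta$,
so
\[
    G\big(C(A), tP(A)\big)
    \ge \lambda\Big(1 - \frac\lambda2\Big)\Delta - \lambda^2m
    \ge \frac{\lambda^2m}{2} = \frac{s^2}{8m}.
\]
By Markov's inequality, it remains to show that $\E\sup_A e^{G(C(A),\,tP(A))} \le 2S$.

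Take an independent copy $Z_1', \ldots, Z_t'$ of the sample and independent uniform signs
$\sigma_1, \ldots, \sigma_t$. Write $a_i = \Ind[Z_i \in A]$ and $b_i = \Ind[Z_i' \in A]$. Then
\begin{align*}
    \E\sup_A e^{G(C(A),\,tP(A))}
    &\le \E\sup_A e^{G(\sum_i a_i,\ \sum_i b_i)}\\
    &= \E\sup_A \exp\Big(\lambda\Big|\sum_i \sigma_i(a_i - b_i)\Big| - \frac{\lambda^2}{2}\sum_i (a_i + b_i)\Big).
\end{align*}
The inequality is Jensen's, since $b \mapsto e^{G(a,b)}$ is convex and $\E\sum_i b_i = tP(A)$. The
equality holds because exchanging $Z_i$ and $Z_i'$ whenever $\sigma_i = -1$ preserves the joint
law. Now fix the $2t$ points. The supremum ranges over at most $S$ vectors $(a_i,b_i)_{i \le t}$,
and we bound it by the sum over them. Each term has expectation at most $2$ over the signs,
because
\[
    \E_\sigma\, e^{\lambda|\sum_i \sigma_i(a_i - b_i)|}
    \le 2\prod_i \cosh\big(\lambda(a_i - b_i)\big)
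    \le 2\exp\Big(\frac{\lambda^2}{2}\sum_i (a_i + b_i)\Big).
\]
Here we used $e^{|x|} \le e^x + e^{-x}$, $\cosh x \le e^{x^2/2}$ and
$(a_i - b_i)^2 \le a_i + b_i$.
\end{proof}

\end{document}
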